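# How Small Can the Studies Be? Sharp Sample Sizes for Regression Coefficients Clustering in Data Integration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fusion learning combines related studies by finding, covariate by covariate, which studies share a regression coefficient. We determine how many subjects this requires when the studies may be too small to be fitted separately. We consider linear models with a growing number $p$ of continuous random covariates, each having boundedly many separated coefficient values. Under growth conditions that allow superpolynomially many studies, we obtain a sharp region of sample sizes. At a fixed noise level, every set of studies needs one subject for each parameter private to it, plus $2/\log p$ subjects for each nat of information in its cluster memberships. A description-length estimator recovers the oracle fit inside this region, and a matching converse holds for random coefficients. For Gaussian designs and independent memberships with entropy $H$ of order $p$ per study, we also find the exact asymptotic minimax risk for a common effect across many studies. Below $2H/\log p$ subjects per study, no method improves on pooled least squares to first order. Above this size, fusion attains the oracle risk, which is smaller by a factor of order $p$. The estimator is combinatorial, and no polynomial-time algorithm is claimed.

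**Keywords:** Data integration, Fusion learning, Extended BIC, Oracle property, Phase transition

## 1. Introduction

Studies are usually combined because each is too small on its own. When their regression coefficients differ, however, the analyst must first learn which information can be shared, and this also consumes data. Two questions follow. How small can the studies be before their heterogeneity can no longer be learned? And when does learning it improve the estimate of an effect of interest?

Tang and Song (2016) formulated heterogeneity as a separate clustering of the $K$ studies for each of the $p$ covariates. Two studies may then agree on some coefficients and disagree on others, and no two need share their whole coefficient vector. Their method, FLARCC, ranks study-specific estimates and penalizes adjacent differences. They stated its oracle property for fixed $K$ and $p$, and left the case of growing $K$ open. When all covariates may be heterogeneous, the initial estimates require at least $p$ subjects in every study.

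Related procedures fuse all pairs of coefficients (Shen and Huang, 2010), use an estimated ordering (Ke et al., 2015; Wang et al., 2016), or use nonconvex penalties (Stokell et al., 2021). Behdin et al. (2026) penalize the number of distinct coefficients of categorical predictors, and prove cluster recovery under a lower bound on the approximation error of wrong patterns. Closest to our model, Li and Li (2026) obtain minimax estimation rates for covariate-wise fusion across tasks. Their guarantees go below order $p$ subjects per task when few covariates are active or few coefficients depart from a shared value. They do not cover smaller studies with dense heterogeneity.

In this paper we answer both questions for linear models with continuous covariates and boundedly many separated values per covariate, under the growth conditions of Section 2. For a fixed noise level, the answer to the first is the system of inequalities

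$$
\text{subjects in }S\;>\;\text{parameters private to }S\;+\;\frac{2\times\text{information in the memberships of }S}{\log p},
$$

one for each set $S$ of studies. Theorem 1 proves sufficiency for each fixed coefficient matrix. Theorem 2 proves necessity for random coefficients, with any distribution of the memberships. Both allow an arbitrarily small relative margin. Theorem 4 answers the second question for Gaussian designs and independent memberships. At a sharp study size of order $p/\log p$, the minimax risk for a common effect drops from that of ignoring the clusters to that of knowing them.

Several ideas behind these results come from information theory. Conditions indexed by subsets go back to Slepian and Wolf (1973). Duarte et al. (2013) obtained parameter-counting conditions of this kind for noiseless signals with common and individual sparse components. Thresholds of the form "twice the entropy over a logarithm" appear in coin weighing (Erdős and Rényi, 1963) and in the all-or-nothing theorem of Reeves et al. (2019) for one sparse binary vector. In those two problems the possible coefficient values are known. Here the data are noisy, the values are unknown real numbers, and they are shared through $p$ unknown partitions. A wrong pattern can fit entire studies exactly and pass errors of many different sizes to other studies. Our main technical step, Lemma 6, controls all these sizes at once.

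Section 2 gives the model and the estimator. Section 3 states the sample size region, and Section 4 compares fusion with pooling. Section 5 concludes. Proofs are in Appendix A.

## 2. Method of Parameter Fusion

This section sets out the conditions and defines the estimator.

### 2.1 Notations and Conditions

Study $k=1,\dots,K$ has $n_k$ subjects and follows

$$
Y_k=X_k\beta_k+\varepsilon_k,\qquad \varepsilon_k\sim\mathcal N(0,\sigma^2I_{n_k}).
$$

All design rows and errors are independent, and $N=\sum_kn_k$. Let $B=(\beta_1,\dots,\beta_K)$. For a $p\times K$ matrix $D$ with columns $d_k$, let $XD$ be the vector obtained by stacking the $X_kd_k$.

A *cell* is a pair $(j,k)$. A *cluster* is a maximal set of cells in one row of $B$ having the same value, and the *pattern* is the collection of clusters. Fix $G\ge2$ and $\Delta,A>0$. Let $\mathcal B(\Delta,A)$ be the set of matrices with entries in $[-A,A]$ in which each row has at most $G$ distinct values, at least $\Delta$ apart. Clusters may have any size, including one.

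A pattern is represented by a label array $z\in\{1,\dots,G\}^{p\times K}$, unique up to renaming labels within rows. Let $\mathcal M(z)$ be the linear space of matrices that are constant on its clusters. The *oracle estimator* $\hat B^{\rm or}$ is the least squares fit over $\mathcal M(z)$ for the true $z$.

We let $p\to\infty$, with $K$, $n_k$ and $\sigma$ depending on $p$. Put

$$
R=p/\sigma^2,\qquad \Lambda=\log R,\qquad L=\log(pKR).
$$

For an arbitrary fixed constant $M\geq 1$, we use the following conditions.

- **(C1)** $R>1$, $L\le p^{1/10}$ and $(\log L)^2/\Lambda\to0$.
- **(C2)** $p/(M\Lambda)\le n_k\le Mp$ for all $k$.
- **(C3)** For every design row $x$, unit vector $u$ and $t>0$, we have $P(|x^\top u|\le t)\le Mt$ and $\mathbb E\exp\{(x^\top u)^2/M^2\}\le2$.

For fixed $\sigma$ we have $\Lambda\sim\log p$, and (C1) allows any $K\le\exp\{(\log p)^b\}$ with $b$ fixed. Condition (C3) covers correlated Gaussian designs with study-specific covariances whose eigenvalues are bounded away from zero and infinity. It excludes discrete covariates.

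### 2.2 Estimator

A *code* is a positive probability mass function $q$ on label arrays with two properties. It is invariant under renaming labels within rows, and changing one label changes $\log q$ by at most $3L$. Two examples are the uniform code $q=G^{-pK}$ and the Laplace code

$$
q(z)=\prod_{j=1}^p\frac{(G-1)!\,\prod_{g=1}^G m_{j,g}!}{(K+G-1)!},
$$

where $m_{j,g}$ counts label $g$ in row $j$.

Every distribution of patterns is within total variation $1/(pK)$ of one generated by a code. To see this, rename the labels at random and then resample each label uniformly with probability $(pK)^{-2}$.

For a candidate $B'$ with labels $z'$ and with $\mathrm{df}(B')$ clusters, define

$$
\mathrm{Len}(B')=\frac\Lambda2\,\mathrm{df}(B')-\log q(z'),\qquad
Q(B')=\frac{\|Y-XB'\|^2}{\sigma^2}+L^2\,\mathrm{Len}(B').
\tag{1}
$$

We minimize $Q$ over $\mathcal B(\Delta/2,2A)$, and let $\hat B$ be the least squares refit on the pattern of a minimizer. The procedure uses $\sigma$ and the bounds $G,\Delta,A$. It needs no initial estimates and no knowledge of the design distribution.

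Criterion (1) is a two-part description length (Barron and Cover, 1991). Like the extended BIC of Chen and Chen (2008), which Tang and Song use for tuning, it charges for both the parameters and the choice of model.

## 3. Large-sample Properties

We first give a sufficient region of sample sizes, and then show that it cannot be enlarged.

For a set $S$ of studies, let $n(S)=\sum_{k\in S}n_k$. Let $\mathrm{df}(S)$ be the number of true clusters all of whose studies belong to $S$. Define

$$
\ell(S)=-\log q(z_S\mid z_{S^c}),\qquad \psi(S)=\mathrm{df}(S)+\frac{2\,\ell(S)}{\Lambda},
$$

where $z_S$ consists of the columns of $z$ in $S$. Both terms of $\psi(S)$ measure what would remain unknown if the coefficients of all other studies were revealed.

**Theorem 1** *Assume (C1)–(C3). Fix $\delta\in(0,1)$ and $\eta>0$, and let $q$ be a code. Suppose that $B\in\mathcal B(\Delta,A)$ and*

$$
\psi(S)\le(1-\delta)\,n(S)\quad\text{for every set }S\text{ of studies}.
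\tag{2}
$$

*For all sufficiently large $p$, uniformly over such $B$, the following hold with probability at least $1-e^{-L^2}$:*

*(i) (Selection Consistency) every minimizer of (1) has the true pattern;*

*(ii) (Oracle Property) $\hat B^{\rm or}$ is unique, $\hat B=\hat B^{\rm or}$, and $\|\hat B-B\|_F^2\le\sigma^2R^\eta$.*

An estimator can always succeed at a single matrix by guessing it, so a converse must involve a family of matrices. Fix intervals $I_1,\dots,I_G\subset[-A,A]$ of positive length and at mutual distance at least $\Delta$. Draw $z$ from $q$, draw independent values $\theta_{j,g}$ uniformly from $I_g$, and set $\beta_{j,k}=\theta_{j,z_{j,k}}$.

**Theorem 2** *Assume (C1)–(C3), and generate $B$ in this way from any distribution $q$. Fix $\delta\in(0,1)$. For every estimator $\tilde B$, with probability tending to one, every nonempty $S$ with $\psi(S)\ge(1+\delta)n(S)$ satisfies*

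$$
\frac1{|S|}\sum_{k\in S}\|\tilde\beta_k-\beta_k\|^2>\sigma^2R^{\delta/8}.
$$

Thus, for every code, the inequalities $\psi(S)<n(S)$ describe to first order the region in which the accuracy in Theorem 1(ii) is attainable. The uniform code has $\ell(S)=p|S|\log G$, which gives two consequences involving no distribution of patterns.

**Corollary 3** *Assume (C1)–(C3), let $B\in\mathcal B(\Delta,A)$, and use the uniform code. The conclusions of Theorem 1 hold in either of the following cases, for any fixed $\delta\in(0,1)$:*

*(i) $\min_kn_k\Lambda/p\to\infty$ and $\mathrm{df}(S)\le(1-\delta)n(S)$ for all $S$;*

*(ii) every cluster contains at least $m$ studies, and $n_k\ge(1+\delta)\{p/m+2p(\log G)/\Lambda\}$ for all $k$.*

In case (i), $\ell(S)/\Lambda=o(n(S))$ uniformly in $S$. In case (ii), $\mathrm{df}(S)\le p|S|/m$. In both cases (2) holds with a smaller $\delta$.

If $\mathrm{df}(S)>n(S)$ for some $S$, even the oracle estimator is not unique. Part (i) therefore says that studies much larger than $p/\Lambda$ pay no first-order price in sample size for not knowing the pattern. For example, two studies that share an unknown half of their coefficients need just over $3p/4$ subjects each. Part (ii) says that sharing among $m$ studies divides the sufficient size $p$ by about $m$, until the order $p/\Lambda$ is reached.

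## 4. Fusion versus Pooling

We now ask what fusion gains for a common effect, such as a treatment effect adjusted for many heterogeneous covariates.

Let $n_k=n\le Mp$. Let the design rows be $\mathcal N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[1/M,M]$. Put $\kappa=(\Sigma^{-1})_{11}$ and $v=\Sigma^{-1}e_1/\kappa$, where $e_1$ is the first coordinate vector. Suppose that

$$
\beta_k=tv+\xi_k,\qquad |t|\le1,\qquad \xi_{1,k}=0,\qquad \xi_{j,k}\sim\pi_j\ \text{ independently for }j\ge2.
\tag{3}
$$

Since $v_1=1$, the first covariate has the common coefficient $t$. Any matrix with a constant first row can be written in the form $tv+\xi_k$; the vector $v$ only specifies the direction in which the lower bound perturbs the model.

Each $\pi_j$ has at most $G$ atoms, each of mass at least $1/M$, placed so that $B\in\mathcal B(\Delta,A)$ for all $|t|\le1$. Define

$$
H=\sum_{j\ge2}\mathrm{Entropy}(\pi_j),\qquad V=\sum_{j\ge2}\Sigma_{jj}\mathrm{Var}(\pi_j),\qquad n^*=\frac{2H}{\Lambda}.
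$$

Let $\mathcal R=\inf_{\hat t}\sup_{|t|\le1}\mathbb E(\hat t-t)^2$, where $\hat t$ may use $\Sigma$ and all the $\pi_j$.

**Theorem 4** *In model (3), assume (C1), $H\ge p/M$, $K/L\to\infty$ and $N/p\to\infty$. Fix $\delta\in(0,1)$.*

*(i) (Fusion Attains the Oracle Risk) If $n\ge(1+\delta)n^*$, then*

$$
\mathcal R=(1+o(1))\,\kappa\sigma^2/N.
$$

*With the Laplace code, $\hat B$ recovers the pattern with probability tending to one, and $\hat\beta_{1,1}$ truncated to $[-1,1]$ attains this risk.*

*(ii) (Pooling Is Optimal) If $n\le(1-\delta)n^*$, then*

$$
\mathcal R=(1+o(1))\,\kappa V/N.
$$

*Pooled least squares, which ignores all heterogeneity, attains this risk. Every procedure recovers the pattern with probability tending to zero, and every estimator of $\beta_k$ satisfies*

$$
\mathbb E\,(\tilde\beta_k-\beta_k)^\top\Sigma\,(\tilde\beta_k-\beta_k)\ge(1-o(1))V.
$$

The assumptions imply $V\asymp p$, so the risk per subject changes by a factor of order $p/\sigma^2$ at $n^*$. The last bound in (ii) equals, to first order, the error of using the population mean for every study. Neither optimal estimator uses $\Sigma$ or the $\pi_j$.

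For example, suppose that $\sigma$ is fixed and each heterogeneous covariate has two equally likely values. Then $n^*\sim2p/\log_2p$. The threshold does not depend on $K$: within the range of (C1), more studies cannot compensate for studies that are too small.

## 5. Concluding Remarks

Covariate-wise clustering can deliver the gain in power that motivated it at study sizes where study-specific estimates do not exist. In the model of Section 4, the gain is governed by the entropy of the heterogeneity and disappears at a sharp threshold. For a fixed total number of subjects, fewer studies of size above $n^*$ can therefore be far more informative than many studies of size below it.

These results are asymptotic statistical limits. They do not show that the limits are attainable in polynomial time, and we report no finite-sample experiments. The proofs also rely on a continuous response and on separated cluster values. Binary outcomes, approximate clusters and efficient computation remain open.

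## Appendix A. Theorem Proofs

Throughout, $p$ is sufficiently large, and $c,C$ are positive constants depending only on the fixed parameters. By (C1), every fixed power of $L$ is $R^{o(1)}$, and $\Lambda\le L$. By (C2), $n(S)\Lambda\ge p|S|/M$. We use three standard facts.

First, (C3) gives $\mathbb E\exp\{-(x^\top u)^2/t^2\}\le Ct$ for unit $u$. By Markov's inequality, fixed vectors with $\|d_k\|\ge r$ therefore satisfy

$$
P\Big(\sum_{k\in S}\|X_kd_k\|^2\le t^2r^2n(S)\Big)\le(Ct)^{n(S)}.
\tag{4}
$$

Second, (C3), a $1/2$-net of the unit sphere and $\log K=o(p)$ show that the event $\mathcal O=\{\max_k\|X_k\|_{\rm op}\le C\sqrt p\}$ has probability at least $1-e^{-p}$.

Third, by Laurent and Massart (2000),

$$
P(\chi_d^2>2d+3x)\le e^{-x}.
\tag{5}
$$

The first lemma shows that few studies can hide an error that nearly respects the true labels $z$. Put $A_1=3A+1$.

**Lemma 5** *Under (C1)–(C3), the following holds with probability at least $1-e^{-cp}$. Let $a\in[-A_1,A_1]^{p\times G}$, and let $U$ be any set of studies. For $k\in U$, let $d_k\in[-A_1,A_1]^p$ agree with $(a_{j,z_{j,k}})_{j\le p}$ outside at most $p/L^5$ coordinates. Then some $T_0\subset U$ with $|T_0|\le L^3$ satisfies*

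$$
\sum_{k\in U\setminus T_0}\|d_k\|^2\le\frac{CL}{p}\sum_{k\in U}\|X_kd_k\|^2+e^{-3L}.
$$

**Proof of Lemma 5:** Let $T_0$ consist of the $k\in U$ with $\|d_k\|\ge e^{-2L}$ and $\|X_kd_k\|<c_0\sqrt{n_k}\|d_k\|$, where $c_0$ is a small constant. The inequality follows from $n_k\ge p/(ML)$ and $K\le e^L$. It remains to bound $|T_0|$.

Suppose that $T_0$ contains a set $T$ of size $\lceil L^3\rceil$. Round $a$ and the exceptional coordinates of the $d_k$, $k\in T$, to a grid of mesh $e^{-4L}$. The number of choices of $T$ and of the rounded vectors $\tilde d_k$ is at most

$$
\exp\{C(pL+|T|L+|T|p/L^4)\}\le e^{CpL}.
$$

On $\mathcal O$, rounding changes $d_k$ and $X_kd_k$ by at most $Ce^{-3L}$ in norm. Hence $\tilde d_k\ne0$ and $\|X_k\tilde d_k\|\le2c_0\sqrt{n_k}\|\tilde d_k\|$ for all $k\in T$. For small $c_0$, independence and (4) bound the probability of this event, for each fixed choice, by $e^{-n(T)}\le e^{-pL^2/M}$. A union bound completes the proof. ■

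The next lemma handles the remaining few studies. It applies to any partition of each row into clusters, without a bound on their number.

**Lemma 6** *Assume (C1)–(C3). Fix such a partition, with model space $\mathcal M'$ and private cluster counts $\mathrm{df}'(S)$. Fix a matrix $B_0$, a nonempty set $F$, a constant $\delta'>0$ and a number $w\ge0$ such that*

$$
n(S)-\mathrm{df}'(S)\ge\delta'n(S)+w\qquad\text{for all }S\supset F.
\tag{6}
$$

*Let $\rho,\bar r>0$ be such that $\gamma=\log(\bar r/\rho)\in[c\Lambda,\Lambda]$. Consider the event that $\mathcal O$ holds and some $D\in B_0+\mathcal M'$ satisfies:*

*(a) $\|d_k\|\ge\bar r$ for $k\in F$, and $\|d_k\|\le L^4\bar r$ for all $k$;*

*(b) $\sum_{k\notin T}\|d_k\|^2\le\rho^2$ for some $T$ with $|T|\le2L^3$;*

*(c) $\|X_kd_k\|\le\rho\sqrt p$ for all $k$.*

*This event has probability at most $\exp[-\gamma\{w+\delta'n(F)/4\}]$.*

**Proof of Lemma 6:** *Choice of a base scale.* Let $r_k$ be $\|d_k\|$ rounded down to a power of two, with $r_k=0$ if $d_k=0$. Put $S(r)=\{k:r_k>r\}$. Then $F\subset S(r)\subset T$ for $\rho\le r<\bar r/2$, and $n(T)/n(F)\le L^5$ by (C2).

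Let $W=L^{36/\delta'}$. The radii $\rho W^i$ with $i=O(\log L)$ are below $\bar r/2$, because $(\log L)^2=o(\gamma)$. The quantity $n(S(\rho W^i))$ cannot halve more than $5\log_2L$ times. Hence, for some $i=O(\log L)$, the radius $\rho_1=\rho W^i$ and the set $S_1=S(\rho_1)$ satisfy

$$
n(S(\rho_1W))\ge n(S_1)/2.
\tag{7}
$$

Also $\sum_{k\notin S_1}\|d_k\|^2\le\rho^2+8L^3\rho_1^2\le L^4\rho_1^2$.

There are at most $e^{CL^4}$ choices of $i$, $S_1$ and $(r_k)_{k\in S_1}$. Fix one. Let $\mathcal D$ be the deterministic set of $D\in B_0+\mathcal M'$ with $r_k\le\|d_k\|<2r_k$ on $S_1$ and $\sum_{k\notin S_1}\|d_k\|^2\le L^4\rho_1^2$.

*A net.* Choose a pivot cell in each cluster. Take it in a study outside $S_1$ if possible, and otherwise in a study of the cluster with the smallest $r_k$. Let $u_k$ be the number of pivots in study $k\in S_1$. This choice gives

$$
\sum_{k\in S(r)}u_k=\mathrm{df}'(S(r))\qquad\text{for all }r\ge\rho_1.
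\tag{8}
$$

The difference of two members of $\mathcal D$ is constant on clusters, and a column meets each cluster at most once. So every column of this difference has norm at most that of its vector of pivot entries.

The pivot entries outside $S_1$ lie in a single ball of radius $L^2\rho_1$. Those in study $k\in S_1$ lie in a $u_k$-dimensional ball of radius $2r_k$, which is covered by $(5r_k/\rho_1)^{u_k}$ balls of radius $\rho_1$. Choose one member of $\mathcal D$ from each product of balls that meets $\mathcal D$. This gives at most $\prod_{k\in S_1}(5r_k/\rho_1)^{u_k}$ matrices $\tilde D$, and every $D\in\mathcal D$ is within $3L^2\rho_1$ of one of them in every column.

On $\mathcal O$, condition (c) then implies $\|X_k\tilde d_k\|\le CL^2\rho_1\sqrt p\le L^3\rho_1\sqrt{n_k}$. By (4) and independence, the probability for our fixed choice is at most

$$
\prod_{k\in S_1}(5r_k/\rho_1)^{u_k}(CL^3\rho_1/r_k)^{n_k}.
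$$

By (8) and $\mathrm{df}'(S_1)\le n(S_1)$, the logarithm of this product is at most

$$
4n(S_1)\log L-\int_{\rho_1}^{L^4\bar r}\{n(S(r))-\mathrm{df}'(S(r))\}\frac{dr}{r}.
\tag{9}
$$

*The integral.* On $[\bar r/2,L^4\bar r]$ the expression in braces is at least $-n(S_1)$. This range adds at most $5n(S_1)\log L$ to (9). On $[\rho_1,\bar r/2)$, by (6), the expression is at least

$$
w+\delta'n(F)/2+\delta'n(S(r))/2.
$$

By (7), the last term contributes at least $\delta'n(S_1)(\log W)/4=9n(S_1)\log L$ to the integral. Therefore (9) is at most

$$
-\{\gamma-O(\log^2L)\}\{w+\delta'n(F)/2\}.
$$

Finally, $w\le n(F)$ by (6), $\log^2L=o(\gamma)$, and $L^4=o(\gamma n(F))$. A union bound over the $e^{CL^4}$ choices proves the lemma. ■

**Lemma 7** *Assume (C1)–(C3) and (2), and fix $\eta\in(0,1/2]$. With probability at least $1-e^{-cp}$,*

$$
\|XD\|^2\ge pR^{-\eta}\|D\|_F^2
$$

*for every $D$ that agrees with a member of $\mathcal M(z)$ outside some set $\Omega$ of at most $2p/L^2$ cells, at most $p/L^5$ of which lie in any one column.*

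**Proof of Lemma 7:** Work on $\mathcal O$ and the event of Lemma 5. Suppose that $\|D\|_F=1$ and $\|XD\|^2<pR^{-\eta}$, and put $\rho=LR^{-\eta/2}$. Lemma 5 gives $T_0$ with $|T_0|\le L^3$ and $\sum_{k\notin T_0}\|d_k\|^2\le\rho^2$. In particular, some study $k_0$ has $\|d_{k_0}\|\ge L^{-2}$.

Split the cells of $\Omega$ from the true clusters as singletons. The resulting model space contains $D$, and $\mathrm{df}'(S)\le\mathrm{df}(S)+2|\Omega|$. Since $|\Omega|=o(\min_kn_k)$, condition (6) holds with $F=\{k_0\}$, $w=0$ and $\delta'=\delta/2$.

Apply Lemma 6 with $B_0=0$ and $\bar r=L^{-2}$, so that $\gamma=\eta\Lambda/2-3\log L$. It bounds the probability for fixed $(\Omega,k_0)$ by $e^{-cp}$. There are only $e^{O(p/L)}$ such pairs. ■

**Proof of Theorem 1:** We may assume $\eta\le1/2$. We work on $\mathcal O$ and on the events of Lemmas 5 and 7.

Let $B'$ minimize (1), and put $D=B'-B$ and $\mathcal E=\|XD\|^2$. In each row, match a value of $B'$ to a value of $B$ if they differ by less than $\Delta/4$. Separation makes this partial matching one-to-one. Choose the labels $z'$ of $B'$ so that matched values have the same label.

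Call a cell *bad* if $|d_{j,k}|\ge\Delta/4$. Outside the bad cells, $z'$ agrees with $z$, and $D$ agrees with a member of $\mathcal M(z)$. Let $h(S)$ count the bad cells in the studies $S$, and let $h$ count all of them. It suffices to prove $h=0$. Define

$$
F=\{k:h(\{k\})>p/L^5\},\qquad s=|F|.
$$

*Step 1: few bad cells lie outside $F$.* The vector $XD$ belongs to $X\{\mathcal M(z')+\mathrm{span}(B)\}$, which has dimension at most $pG+1$. At most $e^{2iL}$ label arrays differ from $z$ in $i$ cells. Conditionally on $X$, apply (5) with $x=p+3iL$ to each of them. Outside an event of probability $2e^{-p}$, the projection of $\varepsilon$ on the selected space has squared norm at most $C\sigma^2(p+hL)$. Thus $Q(B')\le Q(B)$ gives

$$
\frac{\mathcal E}{2\sigma^2}+L^2\{\mathrm{Len}(B')-\mathrm{Len}(B)\}\le C(p+hL).
\tag{10}
$$

Changing one label changes the number of clusters by at most one. Hence $|\mathrm{Len}(B')-\mathrm{Len}(B)|\le ChL$, and $\mathcal E\le C\sigma^2(p+hL^3)$.

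Now apply Lemma 5 with $U=F^c$. Since $h(\{k\})\le C\|d_k\|^2$ and $h\le ps+h(F^c)$,

$$
h(F^c)\le\frac p{L^2}+\frac{CL\mathcal E}{p}+o(1)\le\frac p{L^2}+\frac{CL^4}{R}\{p(s+1)+h(F^c)\}+o(1).
$$

As $R$ exceeds every fixed power of $L$, it follows that

$$
h(F^c)\le h_0:=2p(s+1)/L^2,\qquad \mathcal E\le C\sigma^2pL^3(s+1).
\tag{11}
$$

*Step 2: counting the candidates with $F\ne\emptyset$.* Suppose $s\ge1$, and put $\nu=\mathrm{df}(B')-\mathrm{df}(B)$. By (10) and (11), $\mathrm{Len}(B')-\mathrm{Len}(B)\le Cps/L$. Replacing $z'_{F^c}$ by $z_{F^c}$ changes $\log q$ by at most $3Lh_0\le12ps/L$. Therefore

$$
-\log q(z'_F\mid z_{F^c})\le y:=\ell(F)-\nu\Lambda/2+C_1ps/L
\tag{12}
$$

for a constant $C_1$. In particular, $y\ge0$.

For fixed $(F,\nu)$, let $\mathcal Z$ be the deterministic family of arrays that satisfy (12), have $\mathrm{df}(B)+\nu$ clusters, and differ from $z$ in at most $h_0$ cells outside $F$. Conditional probabilities sum to one, so

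$$
|\mathcal Z|\le\exp(y+Cps/L).
\tag{13}
$$

Take $z'\in\mathcal Z$ and $S\supset F$. The numbers of clusters of $z'$ and $z$ that meet $S^c$ differ by at most $h_0$. Hence $\mathrm{df}'(S)\le\mathrm{df}(S)+\nu+h_0$. Also $\ell(S)\ge\ell(F)$, because $\ell(S)=\log\{q(z_{S^c})/q(z)\}$. Now (2) gives

$$
n(S)-\mathrm{df}'(S)\ge\delta n(S)+\frac{2\ell(F)}\Lambda-\nu-h_0\ge\frac\delta2n(S)+\frac{2y}\Lambda.
\tag{14}
$$

The last step uses $h_0+ps/(L\Lambda)=o(n(F))$. Taking $S=F$ shows that $y\le(1-\delta/2)n(F)\Lambda/2$.

*Step 3: excluding these candidates.* Fix $(F,\nu)$ and $z'\in\mathcal Z$. Every $k\in F$ has $\|d_k\|\ge\bar r:=\sqrt p/L^3$.

Suppose first that $s\le L^2$. Put $\rho=\sigma L^4$, and let $T=F\cup T_0$ with $T_0$ from Step 1. By Lemma 5 and (11), the matrix $D\in-B+\mathcal M(z')$ satisfies (a)–(c) of Lemma 6. Here $\gamma=\Lambda/2-7\log L$, and (14) supplies (6) with $w=2y/\Lambda\le n(F)$. The probability is therefore at most $\exp\{-y-cn(F)\Lambda\}$.

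Suppose next that $s>L^2$. Round the values of $B'$ to a grid of mesh $e^{-4L}$. This gives $e^{CpL}=e^{o(ps)}$ possible matrices $\tilde D$. The one obtained from $D$ satisfies $\|\tilde d_k\|\ge\bar r/2$ on $F$ and, by (11),

$$
\sum_{k\in F}\|X_k\tilde d_k\|^2\le C\sigma^2L^4n(F).
$$

By (4), the probability that such a matrix exists is at most $e^{o(ps)}(CL^{10}/R)^{n(F)/2}$. By the bound on $y$, this is again at most $\exp\{-y-cn(F)\Lambda\}$.

Multiplying by (13) gives at most $e^{-cps}$ for each $(F,\nu)$. There are at most $(2pG+1)K^s$ pairs with $|F|=s$. Thus $F=\emptyset$ outside an event of probability $e^{-cp}$.

*Step 4: removing the last bad cells.* Lemma 7 with $\Omega=\emptyset$ shows that $\hat B^{\rm or}$ is unique. It also shows that, given $X$, each entry of $\hat B^{\rm or}-B$ is centered normal with variance at most $R^{\eta-1}$. Outside probability $2pKe^{-c\sqrt R}$, all these entries are smaller than $\min(\Delta/8,A)$ in absolute value. Then $\hat B^{\rm or}$ belongs to $\mathcal B(\Delta/2,2A)$ and has the true pattern.

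Let $\Omega$ be the set of bad cells, and suppose that $h=|\Omega|\ge1$. Since $F=\emptyset$, (11) allows us to apply Lemma 7 to $D'=B'-\hat B^{\rm or}$. Its entries on $\Omega$ are at least $\Delta/8$ in absolute value, so

$$
\|XD'\|^2\ge c\,\sigma^2R^{1-\eta}h.
$$

Let $P_\Omega$ be the projection on the image under $X$ of the matrices that agree with a member of $\mathcal M(z)$ outside $\Omega$. The projection $P_\Omega-P_\emptyset$ has rank at most $|\Omega|$. By (5) and a union bound, $\|(P_\Omega-P_\emptyset)\varepsilon\|^2\le C\sigma^2|\Omega|L^3$ for all nonempty $\Omega$, outside probability $e^{-L^3}$. Consequently,

$$
\begin{aligned}
Q(B')-Q(\hat B^{\rm or})
&\ge\sigma^{-2}\{\|XD'\|^2-2\langle(P_\Omega-P_\emptyset)\varepsilon,XD'\rangle\}-ChL^3\\
&\ge h\,(cR^{1-\eta}-CL^3)>0.
\end{aligned}
$$

This contradicts the choice of $B'$. Hence $h=0$ and $\hat B=\hat B^{\rm or}$.

Finally, Lemma 7 and (5) give $\|\hat B^{\rm or}-B\|_F^2\le R^\eta\|P_\emptyset\varepsilon\|^2/p\le C\sigma^2R^\eta$ outside probability $e^{-p}$. Running the argument with $\eta/2$ removes the constant. The exceptional probabilities sum to at most $e^{-L^2}$. ■

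**Proof of Theorem 2:** Put $\eta=\delta/8$. By (C3) and $N\le MpK$, all responses lie in $[-L\sqrt p,L\sqrt p]$ with probability tending to one.

Fix $S$ with $|S|=s\geq 1$. Condition on $X$, $z_{S^c}$, $B_{S^c}$ and $Y_{S^c}$, so that $\tilde B$ is a function of the value $y$ of $Y_S$. For fixed $y$, we bound the conditional prior mass of

$$
\mathcal A_y=\Big\{\psi(S)\ge(1+\delta)n(S),\quad \sum_{k\in S}\|\tilde\beta_k(y)-\beta_k\|^2\le psR^{\eta-1}\Big\}.
$$

On $\mathcal A_y$, the interval nearest to $\tilde\beta_{j,k}(y)$ is $I_{z_{j,k}}$ for all but $o(ps)$ cells in $S$. Only $e^{o(ps)}$ arrays $z_S$ are therefore possible, and each has conditional probability $e^{-\ell(S)}$.

Given such an array, its $d=\mathrm{df}(S)$ private values remain independent and uniform. They must lie in a prescribed ball of squared radius $psR^{\eta-1}$. For $d\ge1$, this has probability at most

$$
(CpsR^{\eta-1}/d)^{d/2}=R^{-(1-2\eta)d/2}(CpsR^{-\eta}/d)^{d/2}\le R^{-(1-2\eta)d/2}e^{o(ps)},
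$$

where we used $u\le e^u$. The final bound also holds for $d=0$. Since $(1-2\eta)(1+\delta)\ge1+\delta/2$, the mass of $\mathcal A_y$ is at most

$$
\exp\{-(1+\delta/2)n(S)\Lambda/2+o(ps)\}.
$$

Given $B$ and $X$, the density of $Y_S$ is at most $\sigma^{-n(S)}$. Integrating over $y\in[-L\sqrt p,L\sqrt p]^{n(S)}$ multiplies the last bound by at most $(2L\sqrt R)^{n(S)}$. So the probability that the responses are bounded and $S$ violates the conclusion is at most $e^{-cps}$. Summing over the at most $K^s$ sets of each size completes the proof. ■

For Theorem 4, let $b=\xi_k-\mathbb E\xi_k$, let $\pi$ be its law, and write $\langle b,b'\rangle_\Sigma=b^\top\Sigma b'$. Since $H\ge p/M$, a positive fraction of the $\pi_j$ are nondegenerate, so $V\asymp p$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that a quadratic form in independent, centered, uniformly bounded variables, with matrix $J$, deviates from its mean by $u$ with probability at most $2\exp\{-c\min(u^2/\|J\|_F^2,u/\|J\|_{\rm op})\}$. Hence, for each fixed $\tau>0$,

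$$
P(|\langle b,b\rangle_\Sigma-V|>\tau V)\le e^{-cp},\qquad
(\pi\otimes\pi)(|\langle b,b'\rangle_\Sigma|>\tau V)\le e^{-cp}.
\tag{15}
$$

**Lemma 8** *Assume the conditions of Theorem 4(ii). Observe $X$ and $U=Xb+\varepsilon$ for $n'\le n$ subjects of one study, and let $b'$ be a draw from the posterior distribution of $b$. For each fixed $\tau>0$,*

$$
P(|\langle b,b'\rangle_\Sigma|>\tau V)\le e^{-cp}.
$$

**Proof of Lemma 8:** The case $n'=0$ is (15). Otherwise, note that $n'\le2H/\Lambda=o(p)$. Let $f$ be the density of $U$ given $X$.

We have $\|U\|\le Cp$ outside probability $e^{-cp}$, and this ball has volume at most $(Cp^2/n')^{n'/2}=p^{n'/2}e^{o(p)}$. Together with Hoeffding's inequality, this shows that for any fixed $a>0$,

$$
f(U)\ge p^{-n'/2}e^{-ap}\qquad\text{and}\qquad \pi(b')\le e^{-(1-\delta/2)H}
\tag{16}
$$

outside probability $e^{-cp}$. Here we used that $b'$ has marginal law $\pi$.

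Let $\phi_\sigma$ be the density of $\varepsilon$. Given $X$, the triple $(b,b',U)$ has density

$$
\pi(b)\pi(b')\,\phi_\sigma(u-Xb)\,\phi_\sigma(u-Xb')/f(u).
$$

Integrating over $u$ and $X$, the probability of a given pair $(b,b')$ together with (16) is at most

$$
e^{ap}\,\pi(b)\pi(b')\left\{\frac{p}{2\sigma^2+\langle b-b',b-b'\rangle_\Sigma}\right\}^{n'/2}.
\tag{17}
$$

Choose $a'>0$ so small that Hamming balls of radius $a'p$ contain at most $e^{\delta H/4}$ support points of $\pi$. The last factor in (17) is always at most $R^{n'/2}\le e^{(1-\delta)H}$. By (16), pairs at Hamming distance at most $a'p$ therefore contribute at most $e^{ap-\delta H/4}$.

For all other pairs, separation makes the last factor at most $C^{n'}=e^{o(p)}$. By (15), those with $|\langle b,b'\rangle_\Sigma|>\tau V$ contribute at most $e^{ap-cp+o(p)}$, where $c$ does not depend on $a$. Taking $a$ small proves the lemma. ■

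**Proof of Theorem 4:** The variable $\zeta=x^\top v$ is $\mathcal N(0,1/\kappa)$ and is independent of covariates $2,\dots,p$. It differs from the first covariate by a linear combination of the others.

For the lower bounds we use the van Trees inequality (Gill and Levit, 1995). In a smooth model on $[-1,1]$ with Fisher information at most $\mathcal I$, it gives minimax squared error at least $1/(\mathcal I+C)$ for an absolute constant $C$.

*Part (i).* If all $\xi_k$ are revealed, the information about $t$ is $N/(\kappa\sigma^2)\to\infty$. This proves the lower bound.

For the upper bound we verify (2). Label the atoms of each $\pi_j$, and let $\pi(z_S)$ be the true probability of the labels in a set $S$ of size $s$. Consider one row, with label probabilities $\pi_g$, counts $s_g$ in $S$, and counts $a_g$ in $S^c$. Under the Laplace code, the conditional probability of its labels in $S$ is

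$$
\frac{(K-s+G-1)!}{(K+G-1)!}\prod_g\frac{(a_g+s_g)!}{a_g!}.
$$

Averaging over the multinomial counts $(a_g)$ and using the multinomial theorem gives

$$
\mathbb E\prod_g\frac{\pi_g^{s_g}\,a_g!}{(a_g+s_g)!}\le\frac{(K-s)!}{K!}.
$$

The rows are independent, so

$$
\mathbb E\,\frac{\pi(z_S)}{q(z_S\mid z_{S^c})}\le\prod_{i=K-s+1}^K\Big(1+\frac{G-1}i\Big)^p\le(K+1)^{(G-1)ps/K}=e^{o(ps)}.
$$

The second inequality holds because the factors decrease in $i$.

For each fixed $a>0$, the Markov and Hoeffding inequalities now give $\ell(S)\le s(H+ap)$ outside probability $e^{-cps}$. By a union bound, this holds for all $S$ outside probability $e^{-cp}$. Outside probability $pGe^{-cK}$, every cluster has at least $K/(2M)$ members, so $\mathrm{df}(S)\le2Mps/K=o(n(S))$. For small $a$, condition (2) therefore holds with $\delta/4$ in place of $\delta$.

Conditions (C2) and (C3) hold after enlarging $M$. By Theorem 1, the pattern is recovered and $\hat B=\hat B^{\rm or}$ outside probability $o(e^{-L})=o(\sigma^2/N)$.

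The oracle estimates $t$ by regressing on the stacked vector $\zeta$, after projecting out at most $pG$ columns that are independent of $\zeta$. Its mean squared error is thus at most $\kappa\sigma^2/(N-pG-2)$. Truncation does not increase this error, and it bounds the loss on the exceptional event by $4$. This proves (i).

*Part (ii), upper bound.* Stack the vectors $U_k=X_k(\xi_k-\mathbb E\xi_k)+\varepsilon_k$ into $U$. Let $P$ project on the orthogonal complement of the stacked covariates $2,\dots,p$, and let $N'=N-p+1$ be its rank. The pooled estimator has error $\zeta^\top PU/\zeta^\top P\zeta$. Since $\zeta$ is independent of $(P,U)$, its mean squared error is

$$
\frac{\kappa\,\mathbb E\|PU\|^2}{N'(N'-2)}\le\frac{\kappa N(V+\sigma^2)}{N'(N'-2)}=(1+o(1))\frac{\kappa V}N.
$$

*Part (ii), lower bound.* In one study, $Y=t\zeta+X\mathbb E\xi+U$. Let $f$ be the density of $U$ given $X$. The score for $t$ is $-\zeta^\top\nabla\log f(U)$, and $\zeta$ is independent of $(f,U)$. By symmetry among the subjects, the information in one study is

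$$
\frac1\kappa\,\mathbb E\|\nabla\log f(U)\|^2=\frac n{\kappa V}\,\mathbb E\int\frac{g'(u)^2}{g(u)}\,du,
\tag{18}
$$

where $g$ is the density of the last coordinate of $U/\sqrt V$, given $X$ and the other coordinates.

We show that the last expectation tends to one. The argument adapts the two-copy method for random projections (Diaconis and Freedman, 1984) to derivatives of the density.

Let $b,b'$ be conditionally independent posterior draws given the first $n-1$ subjects. Their joint law is that of Lemma 8. Let $\Gamma$ be their Gram matrix under $\langle\cdot,\cdot\rangle_\Sigma$, plus $\sigma^2I_2$, all divided by $V$. Write $\varphi_\Gamma$ for the centered normal density with covariance $\Gamma$. The last design row is independent of this posterior, so for $r=0,1,2,3$,

$$
\mathbb E\,g^{(r)}(u)=\mathbb E\,\varphi_{\Gamma_{11}}^{(r)}(u),\qquad
\mathbb E\,g^{(r)}(u)^2=\mathbb E\,(\partial_1^r\partial_2^r\varphi_\Gamma)(u,u).
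$$

By (15) and Lemma 8, $\Gamma$ lies in any fixed neighborhood of $I_2$ outside probability $e^{-cp}$. Its eigenvalues always lie in $[c/R,C]$, so the derivatives on the right are always bounded by $R^Ce^{-cu^2}$. Since $R^Ce^{-cp}\to0$, we obtain

$$
\mathbb E\{g^{(r)}(u)-\varphi_1^{(r)}(u)\}^2\to0,\qquad
\mathbb E\,g^{(r)}(u)^2\le Ce^{-cu^2}.
\tag{19}
$$

To control the denominator in (18), we use a local form of Glaeser's inequality. Put $m(u)=\sup_{|u'-u|\le1}|g''(u')|$. Taylor's formula and $g\geq0$ give $|g'(u)|\le g(u)/a+a\,m(u)/2$ for $0<a\le1$. Choosing $a=\min\{1,\sqrt{g(u)/m(u)}\}$ yields

$$
g'(u)^2/g(u)\le\tfrac94\{g(u)+m(u)\}.
$$

Also $m(u)^2\le C\int_{u-1}^{u+1}\{(g'')^2+(g''')^2\}$. By (19), the second moment of $g'(u)^2/g(u)$ is therefore at most $Ce^{-cu^2}$.

For each $u$, (19) shows that this ratio converges in probability to $u^2\varphi_1(u)$. The second moment bound gives convergence of its expectation and an integrable bound in $u$. By dominated convergence, the expectation in (18) tends to $\int u^2\varphi_1(u)\,du=1$. The total information is $(1+o(1))N/(\kappa V)$, which diverges because $N/p\to\infty$. The van Trees inequality gives the lower bound.

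*Part (ii), individual studies.* Reveal $t$ and all coefficient vectors except $\beta_k$. The posterior of $b=\xi_k-\mathbb E\xi_k$ is then the one in Lemma 8 with $n'=n$. Its Bayes risk under the stated quadratic loss is $V-\mathbb E\langle b,b'\rangle_\Sigma=(1-o(1))V$.

Finally, with probability tending to one, every cluster containing study $k$ also contains another study. The pattern and the revealed vectors then determine $b$. The probability of guessing $b$ is at most the expected largest posterior mass, which is at most $P(b=b')^{1/2}$. This tends to zero by (15) and Lemma 8. ■
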